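# Near-Optimal Satellite Assignment with Subadditive Utilities in Polylogarithmically Many Rounds of Same-Target Communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** A constellation of Earth observing satellites must spread itself over a set of locations, and two satellites can communicate only while they point at the same location. Qu, Brown and Li proposed this rule and gave a greedy algorithm with efficiency ratio 1/2 that may need one iteration per satellite. We show that polylogarithmically many rounds suffice to match a central coordinator almost exactly. Let $n$ bound the numbers of satellites and locations, and let $\tau=\varepsilon^{-1}\ln(n/\varepsilon)$. For nondecreasing subadditive utilities, a randomized algorithm with unrestricted messages and local computation has expected efficiency ratio $1-\varepsilon$ after $O(\tau^2\log^3\tau)$ rounds. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, $\Omega(\tau)$ rounds are necessary. For nondecreasing submodular utilities with short satellite-location records, a polynomial-time version has expected ratio $1-1/e-\varepsilon$ and uses $\mathrm{poly}(\tau)$ rounds and $n\,\mathrm{poly}(\tau)$ bits per satellite. For fixed $\varepsilon$, this number of bits is optimal up to logarithmic factors among polylogarithmic-round algorithms when each satellite's range is private.

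**Keywords:** submodular maximization, subadditive utility, distributed algorithm, rendezvous, vehicle target assignment

## 1. INTRODUCTION

Each satellite in a remote sensing constellation can see many locations but observes one at a time. Observations of the same location overlap, so a good assignment must keep the satellites from duplicating each other's work. In a large constellation with slow links, one would like the satellites to find such an assignment themselves, in few rounds of communication.

Qu et al. [2015] formulated this problem with a submodular utility at each location and an unusual communication rule: satellites can talk only if they have picked the same location. Their distributed greedy algorithm achieves half of the optimal utility in at most $N$ iterations, where $N$ is the number of satellites. They proposed improving the efficiency through further coordination as future work. The underlying question is how much efficiency, and how much time, the rule must cost.

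The rule is hard to work with because the communication network is created by the decisions that it is supposed to coordinate. Suppose a satellite sees $d$ locations, each also seen by a different satellite that sees nothing else. It then needs $d$ rounds just to hear from its competitors. A fast algorithm must therefore decide while most potential conflicts remain unexamined.

Related work mostly assumes more communication. Qu et al. [2019] refine the greedy guarantee using curvature, and Gharesifard and Smith [2018] analyze greedy choices on a given information graph. Robey et al. [2021] approach the ratio $1-1/e$ by consensus over a connected network. The game-theoretic dynamics of Arslan et al. [2007] come with asymptotic convergence guarantees. When every node can talk to all its neighbors at once, low-diameter decompositions give ratio $1-\varepsilon$ for packing problems in polylogarithmic time (Ghaffari et al. [2017], Chang and Li [2023]). Censor-Hillel et al. [2012] and Haeupler [2015] transfer such algorithms to the gossip model, where a node calls one neighbor per round but answers any number of calls. The example above rules out such a general transfer here. Closer to our rule are target assignment without connectivity (Smith and Bullo [2007]) and channel rendezvous in radio networks (Chen et al. [2014], Gilbert et al. [2017]). Their worst-case times grow polynomially with the number of agents or of available channels.

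**Contribution of the paper.** Let $n$ bound the numbers of satellites and locations, and let $\tau=\varepsilon^{-1}\ln(n/\varepsilon)$. All utilities are nondecreasing, and all ratios are in expectation.

- For subadditive utilities, any centralized algorithm with ratio $\alpha$ on all sub-instances yields a distributed algorithm with ratio $(1-\varepsilon)\alpha$. It takes $O(\tau^2\log^3\tau)$ rounds with messages of unrestricted length. Exhaustive local computation gives ratio $1-\varepsilon$ (Theorem 2).
- For submodular utilities whose satellite-location records and singleton values have $O(\log n)$ bits, ratio $1-1/e-\varepsilon$ is achieved with polynomial computation, $\mathrm{poly}(\tau)$ rounds and $n\,\mathrm{poly}(\tau)$ bits per satellite (Theorem 3).
- Ratio $1-\varepsilon$ needs $\Omega(\tau)$ rounds when $\varepsilon$ is small and $n\ge\varepsilon^{-2}$. With private ranges, a constant ratio in polylogarithmic time needs $\Omega(n)$ bits at some satellite, and without subadditivity a constant ratio needs $\Omega(n)$ rounds (Theorem 4).

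We know of no earlier algorithm under this rule that guarantees even a constant ratio in polylogarithmically many rounds.

The main new step is a discovery procedure in which each satellite visits only $O(\tau\log\tau)$ locations. Afterwards, a satellite either has a short communication route to its optimal location, or holds many locations that are at least as valuable to it and, on average, lightly contested. Subadditivity makes the second outcome almost harmless. The procedure adapts the cluster sampling of Baswana and Sen [2007]. The last stage uses the random shifts of Miller et al. [2013]. Other borrowed ideas are credited where they appear.

Section 2 gives the model and the known results that we use. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 specializes the results to the square-root utility of Qu et al. [2015], and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

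### 2.1 Problem Formulation

There are $N$ satellites and $M$ locations. An integer $n\ge\max(N,M,4)$ is known to all. Satellites have distinct names in $[n]=\{1,\dots,n\}$, and so do locations. Satellite $s$ has a nonempty *range* $R_s$ of locations.

A *profile* $A$ is a set of pairs $(s,\ell)$ with $\ell\in R_s$, in which each satellite occurs at most once. Its utility is

$$U(A)=\sum_\ell U_\ell(S_\ell(A)),\qquad S_\ell(A)=\{s:(s,\ell)\in A\}.\tag{1}$$

We write $A^*$ for an optimal profile, $\mathrm{OPT}=U(A^*)$, and $u_{s\ell}=U_\ell(\{s\})$. A randomized algorithm has *efficiency ratio* $\gamma$ if its output satisfies $\mathbb E\,U(A)\ge\gamma\,\mathrm{OPT}$ on every instance of the class considered.

**Local information.** Initially, satellite $s$ knows its name, its range, and one *record* for each pair $(s,\ell)$ with $\ell\in R_s$. Anyone who has the records of $(s,\ell)$ for all $s\in S$ can evaluate $U_\ell(S)$. A record might be a signal-to-noise ratio. It might also be the whole function $U_\ell$, as in Qu et al. [2015].

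**Local communication.** Time runs in synchronous rounds. In each round every satellite points at one location in its range. Satellites pointing at the same location learn each other's names and may send each other messages. Locations store nothing, and all randomness is private. After a fixed number of rounds, each satellite outputs its final location. Bit counts include everything a satellite sends or receives, names included.

Qu et al. [2015] also let a satellite read its current marginal utility at locations where it is not pointing. Our algorithms do not need this ability.

### 2.2 Subadditive and Submodular Utility Functions

**Assumption 1.** Every $U_\ell$ satisfies:

1. $U_\ell(\emptyset)=0$.
2. Nondecreasing: $U_\ell(S)\le U_\ell(S')$ for $S\subset S'$.
3. Subadditive: $U_\ell(S\cup S')\le U_\ell(S)+U_\ell(S')$. □

The function $U_\ell$ is *submodular* if $U_\ell(S\cup\{s\})-U_\ell(S)$ does not increase as $S$ grows. Together with conditions 1 and 2, this implies condition 3. By condition 2, a satellite left unassigned may output any location in its range.

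### 2.3 Global Solvers and Rendezvous

A *sub-instance* keeps some of the satellites and some of the locations, with ranges restricted accordingly. An *$\alpha$-solver* is a centralized procedure that, given the records of any sub-instance, returns a profile with expected utility at least $\alpha$ times its optimum.

Exhaustive search is a 1-solver. For submodular utilities there is a polynomial-time $(1-1/e)$-solver (Calinescu et al. [2011]). No larger constant is possible with polynomially many utility evaluations (Mirrokni et al. [2008]).

We use the following result, which is Theorem 3 of Chen et al. [2014].

**Theorem 1.** One can explicitly assign to each nonempty $P\subset[n]$ a sequence $\sigma_P$ of elements of $P$ such that, whenever $P\cap Q\ne\emptyset$, we have $\sigma_P(t)=\sigma_Q(t)$ for some $t=O(|P||Q|\log\log n)$. □

This is too slow to apply to whole ranges. We apply it to sets of size $O(\tau\log\tau)$.

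## 3. A DISTRIBUTED RECRUITMENT ALGORITHM

The algorithm has three stages. The first selects a few locations for each satellite. The second builds a communication graph from them. The third divides that graph into teams, each of which runs a solver.

### 3.1 Distributed Recruitment Algorithm

Fix $0<\varepsilon\le1/2$ and set

$$\eta=\frac{\varepsilon}{10},\quad K=\Big\lceil\log_2\frac n\eta\Big\rceil,\quad q=\Big\lceil\log_2\frac{K^2}\eta\Big\rceil,\quad b=\Big\lceil\frac q\eta\Big\rceil,\quad D=bK,$$

$$r=\Big\lceil\frac1\eta\ln\frac n\eta\Big\rceil,\quad h=\Big\lceil D^2\ln\frac{D^2}\eta\Big\rceil,\quad J=\Big\lceil2\log_2\frac h\eta\Big\rceil.$$

Thus $D=O(\tau\log\tau)$, $r=O(\tau)$, and $q,J=O(\log\tau)$.

Satellites release information as signed *posts*. Satellites that meet pool all the posts they know. At the start, each satellite posts its range and records. Whenever no location is specified for a satellite, it points at a fixed default location in its range.

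**Stage I: recruitment.** Initially each satellite is the root and only member of a *cluster*. Steps 1–3 are executed at levels $i=1,\dots,K$. They use a *relay*, defined below, which circulates posts within each cluster.

1. **Draft.** Cluster members post their root's name, and a relay is run. In each cluster the members take turns in order of name. Member $s$ takes the $b$ locations of largest $u_{s\ell}$ among those in $R_s$ not yet taken in this draft, or all of them if fewer remain. Ties are broken by name. These locations form its *hand*, replacing its previous hand. Every member computes the whole draft locally.
2. **Coin toss.** Each cluster's root tosses a fair coin and announces it by a relay. On heads, the members become *recruiters* for this level and post that fact. On tails, the cluster is dissolved.
3. **Recruit.** Run $b^2$ rounds indexed by $(j,k)\in[b]^2$. Each recruiter points at the $j$th location of its hand. Every other satellite points at the $k$th location of its hand. A non-recruiter that meets a recruiter chooses one such meeting, takes that recruiter as its *parent*, and joins its cluster.

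A satellite in no cluster keeps its hand and continues to take part in step 3.

*Block $i$* consists of $b$ rounds. In round $j$, each recruiter of level $i$ points where it pointed in the rounds $(j,\cdot)$ of that level. Each satellite recruited at level $i$ stays at the location where it was recruited. A relay runs the blocks of all completed levels in decreasing order and then in increasing order.

**Stage II: introductions.** Satellite $s$ *holds* $\ell$ if $\ell$ was in any of its hands. Each satellite holds at most $D$ locations. The *host* of a held location is its holder with the smallest name.

4. **Meet the other holders.** Each satellite posts the locations it holds, together with an independent uniform sequence in $[8D]^J$ for each. It then follows the schedule of Theorem 1 for its set of held locations, for $O(D^2\log\log n)$ rounds. Any two holders of $\ell$ meet, so all of them learn its host. They adopt the host's sequence $a_1(\ell),\dots,a_J(\ell)$.
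5. **Fix a schedule.** An *exchange* has two parts, whose random choices are made once and reused.
   - The first part has rounds $(t,a)\in[J]\times[8D]$. A satellite points at $\ell$ if $\ell$ is the only location it holds with $a_t(\ell)=a$.
   - The second part has two sweeps of $D$ rounds. For each sweep, each satellite independently chooses a uniform injection of its held locations into the rounds and points accordingly.

   A *hop* is a relay, then an exchange, then all these rounds again in reverse order.

Join $s$ to $s'$ in a graph $\Gamma$ if a post known only to $s$ at the start of a hop reaches $s'$ by its end. The hop reads the same backwards, so $\Gamma$ is undirected. A post made by $v$ at the start of a hop reaches $s$ after exactly $\mathrm{dist}_\Gamma(v,s)$ hops.

**Stage III: teams.**

6. **Form teams.** Each satellite $v$ draws an integer $\delta_v\ge0$ with $\Pr(\delta_v\ge k)=(1-\eta)^k$, caps it at $r$, and posts it. After $r$ hops, satellite $s$ chooses as its *center* the $v$ maximizing $\delta_v-\mathrm{dist}_\Gamma(v,s)$, with ties broken by name. Satellites with the same center form a *team*. A team *owns* the locations hosted by its members.
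7. **Solve.** In $r$ hops, each center collects the sub-instance formed by its team and the locations the team owns. It runs the solver and announces the result in $r$ more hops. Satellites output the locations assigned to them.

**Remark 1.** In step 6, a satellite's score for itself is nonnegative, and any satellite beyond distance $r$ has a negative score. Hence $r$ hops suffice in each of steps 6 and 7.

**Remark 2.** The analysis uses only the following properties of the draft. It precedes the coin toss. The hands $H_s\subset R_s$ in a cluster are disjoint and have size at most $b$. Finally, for every member $s$ and every $\ell\in R_s$ that lies in no hand of that draft,

$$\frac1b\sum_{\ell'\in H_s}u_{s\ell'}\ \ge\ (1-\eta)u_{s\ell}-\frac{\eta\,\mathrm{OPT}}n.\tag{2}$$

Step 1 satisfies (2), because $s$ took $b$ locations in preference to $\ell$. For later use, we require only that (2) hold in all drafts with probability at least $1-\eta$.

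**Theorem 2.** Under Assumption 1, the algorithm with an $\alpha$-solver runs for $O(\tau^2\log^3\tau)$ rounds and outputs a profile $A^D$ with

$$\mathbb E\,U(A^D)\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT}.$$

In particular, with unrestricted messages and local computation, ratio $1-\varepsilon$ is achievable in this many rounds. □

**Theorem 3.** Suppose also that the utilities are submodular, and that each record and each value $u_{s\ell}$ has at most $w$ bits, where $w\ge1$. Then ratio $1-1/e-\varepsilon$ is achievable in $\mathrm{poly}(\tau)$ rounds, with each satellite sending and receiving $nw\,\mathrm{poly}(\tau)$ bits in total. The computation and the number of utility evaluations are polynomial in $n$, $w$ and $1/\varepsilon$. □

**Theorem 4.** There are constants $c,\varepsilon_0>0$ such that the following hold for every randomized $T$-round algorithm.

(a) Let $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-2}$. Ratio $1-\varepsilon$ for submodular utilities requires $T\ge c\tau$. This holds even if ranges have size two, records contain whole utility functions, and messages and computation are unrestricted.

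(b) Let $U_\ell(S)=\min(1,|S|)$ with empty records, so that ranges are private. Suppose the algorithm has ratio $\gamma>0$ and each satellite always sends and receives at most $B$ bits in total. Then $B+T\log_2n\ge c\gamma^2n$ for all $n$ sufficiently large in terms of $\gamma$.

(c) Let $U_\ell(S)$ be 1 if $|S|\ge2$ and 0 otherwise, with empty records. These utilities are nondecreasing but not subadditive, and the ratio is at most $(T+1)/\lfloor n/2\rfloor$. □

### 3.2 Proof of Theorem 2

The proof uses four lemmas. The first justifies the relay.

**Lemma 1.** If two satellites belong to the same cluster at the start of some level, then every relay from that time on carries posts from each to the other.

*Proof.* Members do not leave a cluster before it is dissolved. A member that joined at level $i$ has a parent that is the root or joined at an earlier level. The levels therefore decrease strictly along the path from any member to the root.

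At any one level, a satellite is not both a recruiter and a recruit, and it is recruited at most once. So block $i$ is well defined. It reunites every parent and child of level $i$, whatever has happened to them since. The decreasing half of the relay carries posts to the root, and the increasing half carries them back. □

Let $\mathcal E$ be the event that no cluster remains after level $K$. A surviving cluster needs $K$ heads, so $\Pr(\mathcal E)\ge1-n2^{-K}\ge1-\eta$.

Let $F_s$ be the final hand of $s$. For each $\ell$, rank the satellites with $\ell\in F_s$ by decreasing $u_{s\ell}$. Let $T_\ell$ consist of the first $q$, or all of them if there are fewer. Define the *congestion*

$$W=\sum_\ell\ \sum_{s:\ \ell\in F_s,\ s\notin T_\ell}u_{s\ell}.$$

**Lemma 2.** $\mathbb E[W\mathbf 1_{\mathcal E}]\le\eta\,b\,\mathrm{OPT}$.

*Proof.* Let $\mu_\ell$ be the largest $u_{s\ell}$ among the holders of $\ell$, or 0 if there are none. Give each held location to a holder attaining this maximum. Each satellite receives at most $D$ locations. The resulting pairs split into $D$ profiles, each with at most one satellite per location. Hence, for every outcome,

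$$\sum_\ell\mu_\ell\le D\cdot\mathrm{OPT}.\tag{3}$$

Fix $\ell$ and $\theta>0$. Call $(s,i)$ a *claim* if $s$ drafts $\ell$ at level $i$ and $u_{s\ell}\ge\theta$. Its coin is the one tossed by the cluster of $s$ at that level. Hands within a cluster are disjoint, so distinct claims have distinct coins. Order the claims by level and then by name.

Let $Q_{\ell,\theta}$ count the satellites with $\ell\in F_s$ and $u_{s\ell}\ge\theta$. Suppose $\mathcal E$ holds and one of them last drafted at level $i$. Then every claim at a level $j\ge i$ has tails. Otherwise, a recruiter has $\ell$ in its hand at level $j$, and our satellite is either a recruiter or is recruited in step 3. It then drafts again if $j<K$, and it violates $\mathcal E$ if $j=K$.

Now suppose $\mathcal E$ holds and $Q_{\ell,\theta}\ge k\ge1$. Let $i$ be the earliest level at which one of these satellites made its last draft. Then there is a claim at level $i$, there are at least $k$ claims from level $i$ on, and the first $k$ of them have tails.

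The claims of a level are determined before its coins are tossed. If the coins of claims are revealed in order, each is fair given the past. For fixed $i$, the event just described therefore has probability at most

$$2^{-k}\Pr(\text{there is a claim at level }i)\le2^{-k}\Pr(\mu_\ell\ge\theta).$$

Summing over $i\le K$ and $k>q$ gives

$$\mathbb E[(Q_{\ell,\theta}-q)^+\mathbf 1_{\mathcal E}]\le K2^{-q}\Pr(\mu_\ell\ge\theta).$$

Since $W=\sum_\ell\int_0^\infty(Q_{\ell,\theta}-q)^+\,d\theta$, inequality (3) yields

$$\mathbb E[W\mathbf 1_{\mathcal E}]\le K2^{-q}D\cdot\mathrm{OPT}=K^2\,2^{-q}\,b\,\mathrm{OPT}\le\eta\,b\,\mathrm{OPT}.\qquad\square$$

Say that $s$ is *near* $\ell\in R_s$ if $\ell$ belongs to some hand of the last draft in which $s$ took part. In particular, $s$ is near every location in $F_s$. Let $A^{\rm near}$ be a best profile among those using only near pairs. It is determined by Stage I.

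**Lemma 3.** $\mathbb E\,U(A^{\rm near})\ge(1-6\eta)\mathrm{OPT}$.

*Proof.* Fix an outcome of Stage I in which $\mathcal E$ holds and all drafts satisfy (2). Such outcomes have total probability at least $1-2\eta$.

We may assume that $A^*$ assigns every satellite $s$ to a location $\ell^*(s)$. Let $Z$ be the set of satellites that are not near $\ell^*(s)$, and let $O_\ell=S_\ell(A^*)\setminus Z$. By subadditivity,

$$\mathrm{OPT}\le\sum_\ell U_\ell(O_\ell)+\sum_{s\in Z}u_{s\ell^*(s)}.\tag{4}$$

We construct a random profile of near pairs. Satellites outside $Z$ keep their optimal locations. Each $s\in Z$ independently chooses a uniform $j\in[b]$. If $F_s$ has a $j$th location $\ell$ and $s\in T_\ell$, then $s$ moves to $\ell$. Otherwise it is left unassigned.

At most $q$ satellites can move to $\ell$, each independently with probability $1/b$. If none does, the utility at $\ell$ is $U_\ell(O_\ell)$. If only $s$ does, the utility is at least $u_{s\ell}$. Since $(1-1/b)^q\ge1-\eta$, averaging over the random profile gives

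$$\begin{aligned}
U(A^{\rm near})&\ge(1-\eta)\sum_\ell\Big(U_\ell(O_\ell)+\frac1b\sum_{s\in T_\ell\cap Z}u_{s\ell}\Big)\\
&\ge(1-\eta)\Big(\sum_\ell U_\ell(O_\ell)+\sum_{s\in Z}\frac1b\sum_{\ell\in F_s}u_{s\ell}-\frac Wb\Big)\\
&\ge(1-\eta)\Big((1-2\eta)\mathrm{OPT}-\frac Wb\Big)\\
&\ge(1-3\eta)\mathrm{OPT}-\frac Wb.
\end{aligned}$$

The second line uses the definition of $W$. The third applies (2) to the last draft of each $s\in Z$, with $\ell=\ell^*(s)$, and then uses (4). By Lemma 2,

$$\mathbb E\,U(A^{\rm near})\ge\big((1-2\eta)(1-3\eta)-\eta\big)\mathrm{OPT}\ge(1-6\eta)\mathrm{OPT}.\qquad\square$$

Call a held location *intact* if all satellites near it belong to the team that owns it.

**Lemma 4.** Given any outcome of Stage I, each held location is intact with probability at least $1-4\eta$.

*Proof.* We first show that, with probability at least $1-\eta$, an exchange carries posts from every holder of $\ell$ to every other.

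Suppose $\ell$ has at most $h$ holders. A holder misses round $(t,a_t(\ell))$ with probability at most $1/8$, independently over $t$. It misses at least half of these $J$ rounds with probability at most $2^J8^{-J/2}=2^{-J/2}\le\eta/h$. If no holder does so, every two holders meet.

Suppose $\ell$ has more than $h$ holders. The two sweep times at which a holder visits $\ell$ form a uniform point of $[D]^2$, independently across holders. Some point is unused with probability at most $D^2e^{-h/D^2}\le\eta$. If all are used, a holder with times $(x,y)$ reaches one with times $(x',y')$ through one with times $(x,y')$.

Assume the exchange works for $\ell$. By Lemma 1, a satellite near $\ell$ reaches a holder of $\ell$ during the relay, and hence reaches the host $z$ during the exchange. All satellites near $\ell$ are therefore within distance 1 of $z$ in $\Gamma$.

Fix $\Gamma$ and ignore the cap in step 6. Given the other shifts, let $t_v$ be the least value of $\delta_v$ that makes $v$ the center of $z$. Moving from $z$ to a neighbor changes the difference of any two scores by at most 2. So if $\delta_v\ge t_v+2$, then $v$ is the center of $z$ and of all its neighbors. The geometric distribution gives

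$$\Pr(\delta_v\ge t_v+2)=(1-\eta)^2\Pr(v\text{ is the center of }z).$$

These events are disjoint over the satellites $v$ in the component of $z$. Their union has probability $(1-\eta)^2\ge1-2\eta$. Finally, the cap changes some shift with probability at most $n(1-\eta)^r\le\eta$. The three failure probabilities sum to at most $4\eta$. □

*Proof of Theorem 2.* Restrict $A^{\rm near}$ to the intact locations. The result splits into feasible profiles for the teams' sub-instances. By Lemmas 3 and 4, the expected sum of the teams' optima is at least

$$(1-4\eta)(1-6\eta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

Teams have disjoint members and own disjoint locations, so the utilities of their solutions add. The guarantee of the solver now gives the ratio.

A relay takes at most $2D$ rounds, so Stage I takes $K(4D+b^2)=O(\tau^2\log^2\tau)$ rounds. Step 4 takes $O(D^2\log\log n)=O(\tau^2\log^3\tau)$ rounds. Stage III uses $3r$ hops of $O(DJ)$ rounds each, which is $O(\tau^2\log^2\tau)$ in total. □

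### 3.3 Proof of Theorem 3

Satellites no longer post their ranges and records at the start. We implement the draft and the solver with short posts instead. Random proposals are used in a similar way by Dobzinski et al. [2014] and Balkanski et al. [2019]. The solver is a form of continuous greedy with decreasing thresholds (Calinescu et al. [2011], Badanidiyuru and Vondrák [2014]).

**A proposal routine.** Consider a cluster led by its root, or a team led by its center. Posts travel to and from the leader in $\mathrm{poly}(\tau)$ rounds. Each participant starts with a list of locations. A *run* repeats the following steps $I$ times.

1. Each participant with a nonempty list posts a uniformly chosen location from it, with the corresponding record.
2. The leader accepts or rejects the proposals one at a time, in order of name, and posts the decisions.
3. Accepted participants empty their lists. The others prune theirs.

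**Lemma 5.** Suppose each pair is *live* or *dead* according to the pairs accepted so far, and dead pairs stay dead. Suppose the leader accepts every proposal that is live at its turn, and pruning removes all dead locations. Then all lists are empty after the run with probability at least $1-n^24^{-I}$.

*Proof.* Consider participant $s$ in one repetition. Condition on the earlier repetitions and on the proposals and decisions before its turn. Let $p$ be the fraction of its list that is then live. Its proposal is still uniform, so it is rejected with probability at most $1-p$. If it is rejected, at most a fraction $p$ of the list survives. The expected length is therefore multiplied by at most $p(1-p)\le1/4$. The total initial length is at most $n^2$, and Markov's inequality finishes the proof. □

There will be $\mathrm{poly}(n/\varepsilon)$ runs in all. Choose $I=O(\log(n/\varepsilon))$ so that the failure bounds of Lemma 5 sum to at most $\eta/2$.

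**The draft.** Let $\bar u_s=\max_\ell u_{s\ell}\le\mathrm{OPT}$. Start with empty hands, and for each $t=0,\dots,r$ perform $b$ runs. The participants are the members with fewer than $b$ locations. The list of $s$ consists of the undrafted locations in $R_s$ with $u_{s\ell}\ge(1-\eta)^t\bar u_s$. A pair is live if its location is undrafted. Exactly the live proposals are accepted and added to hands, and exactly the dead locations are pruned.

Hands are always disjoint and of size at most $b$. To check (2), suppose all runs empty their lists and $\ell\in R_s$ remains undrafted.

- If $u_{s\ell}<(1-\eta)^r\bar u_s$, then $u_{s\ell}\le\eta\,\mathrm{OPT}/n$ and (2) is trivial.
- Otherwise, let $t$ be the first index with $u_{s\ell}\ge(1-\eta)^t\bar u_s$. In every run of index $t$ in which $s$ participates, $\ell$ is on its list and is never pruned, so $s$ is accepted. Its hand is thus full after these runs. Every location in it has value at least $(1-\eta)^t\bar u_s\ge(1-\eta)u_{s\ell}$.

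The requirements of Remark 2 are met.

**The solver.** Fix a team and work in its sub-instance, with optimum $Y$. Let $V\le Y$ be the largest $u_{s\ell}$ in it. The team finds $V$ by having each member post its own maximum. If $V=0$, then $Y=0$ and there is nothing to do.

Let $P=\lceil1/\eta\rceil$. Formula (1) extends $U$ to a nondecreasing submodular function on all sets of pairs. For a multiset $C$ of pairs, let $\tilde C$ be the set obtained by retaining each copy independently with probability $1/P$. Define

$$g(C)=\mathbb E\,U(\tilde C),\qquad\rho_{s\ell}(C)=\mathbb E\big[U(\tilde C\cup\{(s,\ell)\})-U(\tilde C)\big].$$

Adding a copy of $(s,\ell)$ increases $g$ by $\rho_{s\ell}(C)/P$. By submodularity and monotonicity, $\rho_{s\ell}(C)\in[0,V]$ does not increase as $C$ grows, and

$$\sum_s\max_\ell\rho_{s\ell}(C)\ge Y-g(C).\tag{5}$$

Set $\theta_t=(1-\eta)^tV$ and $\xi=\eta\theta_r/3$. A satellite that knows the records of $C$ and of $(s,\ell)$ can estimate $\rho_{s\ell}(C)$ by local sampling. Since $V/\xi=\mathrm{poly}(n/\varepsilon)$, Hoeffding's inequality shows that polynomially many samples make all estimates accurate to within $\xi$, except with probability $\eta/2$. We analyze the process in which any inaccurate estimate is replaced by the true value. It agrees with the real process outside that event.

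Start with $C=\emptyset$ and make $P$ passes. Each pass has one run for each $t=0,\dots,r$, among the members not yet accepted in that pass.

- A participant lists the locations whose estimate is at least $\theta_t$. It prunes those whose new estimate is below $\theta_t$.
- The leader accepts a proposal, adding it to $C$, if its own estimate is at least $\theta_t-2\xi$.

Lemma 5 applies, with "live" meaning $\rho_{s\ell}(C)\ge\theta_t-\xi$. Assume that all runs empty their lists.

A pair accepted in run $t$ has $\rho_{s\ell}\ge\theta_t-3\xi\ge(1-\eta)\theta_t$. A member still unaccepted after run $t$ has $\rho_{s\ell}\le\theta_t+\xi\le(1+\eta)\theta_t$ for every $\ell$.

Let $C_i$ be the multiset after pass $i$. Let $\gamma_s$ be the value of $\rho$ at which $s$ was accepted in that pass, or 0 if it was not accepted. Then

$$\gamma_s\ge(1-3\eta)\max_\ell\rho_{s\ell}(C_i)-\frac{2\eta V}n.$$

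For acceptance in run $t\ge1$, this follows by comparing with run $t-1$, since $(1-\eta)^2/(1+\eta)\ge1-3\eta$. For $t=0$, use $\rho\le V$. For a member never accepted, use $\theta_r\le\eta V/n$.

Summing over $s$ and applying (5) gives

$$P\big(g(C_i)-g(C_{i-1})\big)=\sum_s\gamma_s\ge(1-5\eta)Y-g(C_i).$$

Since $(1+1/P)^{-P}\le1/e+\eta$, it follows that

$$g(C_P)\ge\big(1-(1+1/P)^{-P}\big)(1-5\eta)Y\ge(1-1/e-6\eta)Y.$$

Each member now independently picks a uniform pass and outputs its location from that pass, if it has one. If $(s,\ell)$ occurs $k$ times in $C_P$, it is output with probability $k/P\ge1-(1-1/P)^k$. For a fixed location these events are independent across satellites. By monotonicity, the expected utility is at least $g(C_P)$.

Allowing for both failure events, this is a solver with $\alpha=1-1/e-7\eta$. The proof of Theorem 2 gives an overall ratio of at least $1-1/e-2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated ratio.

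**Counting bits.** Clusters and teams work in parallel, so there are $\mathrm{poly}(\tau)$ rounds. Charge each decision of a leader to the proposer. Each satellite then accounts for $w\,\mathrm{poly}(\tau)$ bits of posts, and all posts together have length $nw\,\mathrm{poly}(\tau)$.

Replace each round by $O(\log n)$ rounds with the same pointing. The satellites at a location arrange themselves by name in a balanced binary tree. They pool their posts by passing unions up the tree and back down. For each original round, a satellite handles $O(1)$ sets of posts and $O(\log n)$ lists of names. This gives the stated number of bits, and every local step takes polynomial time. □

### 3.4 Proof of Theorem 4

**Part (a).** We use the method of high-girth graphs with subdivided edges (Göös and Suomela [2014]; see Chang and Li [2023] for its history). The vertex utility resembles a four-item example of Feige and Vondrák [2010].

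For every large even $m$ there is a 4-regular graph with $m$ vertices and girth $g=\Omega(\log m)$ (Erdős and Sachs [1963]). At each vertex, split the four edges into two pairs, independently and uniformly among the three possibilities. Call one pair the rows and the other the columns of a $2\times2$ grid.

Make each vertex a location. Replace each edge by a path of $k$ satellites and $k-1$ inner locations, in which each satellite sees the two locations beside it. An inner location has utility 1 if it is observed. A satellite observing a vertex covers the row or column of its edge, and each covered cell is worth $1/2$. All these utilities are submodular.

A vertex has utility 2 if it receives a *full pair*, meaning both rows or both columns. Otherwise it has utility at most $3/2$. The total utility is therefore at most $2mk$.

*Claim.* There is a constant $\delta\in(0,1)$ such that, for large $m$, some splitting has $\mathrm{OPT}\le2mk-\delta m$ for every $k$.

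Suppose a profile has larger utility. At most $2\delta m$ vertices lack a full pair. At most $\delta m$ paths serve both of their end vertices, because such a path leaves an inner location unobserved.

Orient each edge toward an end that its path serves, choosing arbitrarily if it serves both or neither. All but $3\delta m$ vertices then have an incoming full pair. The mean in-degree is 2, so at most $6\delta m$ vertices have in-degree above 2. Hence, outside some set of $y=\lceil9\delta m\rceil$ vertices, the incoming edges form exactly a full pair.

An orientation is determined by its in-degree parities and its directions outside a spanning forest. The graph has at most $m/g$ components, so $m+o(m)$ edges lie outside the forest. For a given exceptional set, there are thus at most $2^{y+m+o(m)}$ orientations with in-degree 2 elsewhere. Each matches the random splitting outside that set with probability $3^{-(m-y)}$. The probability that any of them matches is at most

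$$\binom my6^y(2/3)^m2^{o(m)}.$$

This is below 1 for small $\delta$ and large $m$, which proves the claim.

Fix such a splitting. Let $\mathcal I_0$ consist of two disjoint copies of the instance. Its optimum is at most $4mk-2\delta m$.

Build $\mathcal I_1$ in the same way from the following double cover, with vertices $(v,0)$ and $(v,1)$. Let $c_v(e)$ be 0 if $e$ is a row at $v$, and 1 if it is a column. For $e=uv$, join $(u,c_u(e))$ to $(v,1-c_v(e))$, and join $(u,1-c_u(e))$ to $(v,c_v(e))$. Let $(v,0)$ request its rows and $(v,1)$ its columns. Each path is requested by exactly one end, and pointing all its satellites toward that end gives total utility $4mk$.

Assign names uniformly at random in both instances. Call two satellites adjacent if their ranges meet. The final utility of a location depends only on the names, utilities and coins within $T+2$ steps of it. If $T\le kg/4$ and $m$ is large, this neighborhood is a tree and is the same in both covers. The algorithm thus has the same expected utility on $\mathcal I_0$ and $\mathcal I_1$. Its ratio on $\mathcal I_1$ is at most $1-\delta/(2k)$.

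Take $k=\lfloor\delta/(4\varepsilon)\rfloor$, so that this ratio is below $1-\varepsilon$. Let $m$ be the largest even integer with $4mk\le n$. For small $\varepsilon_0$ and $n\ge\varepsilon^{-2}$, we have $k\ge1$ and $m\ge\sqrt n-2$. Hence $T>kg/4=\Omega(\tau)$.

**Part (b).** The hard distribution is adapted from Huang et al. [2017]. We use the following theorem of Razborov [1992]. Alice and Bob hold sets $P,Q\subset[4d]$ of size $d$ with $|P\cap Q|\le1$. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(d)$ bits, even with public randomness.

Let $N=\lfloor n/2\rfloor$, $d=\lfloor\gamma N/12\rfloor$ and $M=N+3d\le n$. Choose a uniform set $X$ of $3d$ locations. Independently, give each satellite a range made of a uniform $(d-1)$-subset of $X$ and one uniform location outside $X$.

Counting the distinct outside locations chosen gives $\mathbb E\,\mathrm{OPT}\ge N/2$. Locations in $X$ contribute at most $3d\le\gamma N/4$. So some fixed satellite $s$ finishes outside $X$ with probability at least $\gamma/4$.

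Using a public uniform permutation $\pi$ of $[M]$, Alice sets $R_s=\pi(P)$ and Bob sets $X=\pi([4d]\setminus Q)$. Alice simulates $s$. Bob draws the other ranges and simulates the other satellites. In each round Alice announces where $s$ points, and the players exchange the bits that $s$ sends and receives. Finally Alice announces the output of $s$. The cost is $O(B+(T+1)\log n)$ bits.

If $P\cap Q=\emptyset$, then $R_s\subset X$ and $s$ finishes in $X$. If $|P\cap Q|=1$, the instance has exactly the distribution above, and $s$ finishes outside $X$ with probability at least $\gamma/4$. Hence $O(1/\gamma)$ independent repetitions decide the problem. It follows that $B+(T+1)\log n=\Omega(\gamma d)=\Omega(\gamma^2n)$, which gives (b) for large $n$.

**Part (c).** Let $d=\lfloor n/2\rfloor$. Give two satellites uniformly random ranges of size $d$ in $[2d-1]$ that intersect in exactly one location. The optimum is 1.

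Fix the range and coins of the first satellite. As long as it meets no one, it follows a fixed sequence of $T+1$ locations, counting its output. Positive utility requires the common location to occur in this sequence. The common location is uniform in its range, so this has probability at most $(T+1)/d$. □

## 4. CASE STUDY

We apply the results analytically to the utility simulated by Qu et al. [2015]:

$$U_\ell(S)=\sqrt{\sum_{s\in S}x_{s\ell}},\qquad x_{s\ell}=\frac{w_\ell}{d(s,\ell)^2}.$$

Here $w_\ell$ is the weight of the location and $d(s,\ell)$ is its distance from the satellite. The record of a pair is the single number $x_{s\ell}$.

Both limitations of the distributed greedy algorithm occur for this utility.

- **Time.** Suppose all satellites have the same position and the weights are generic. All uncommitted satellites then propose the same location in every iteration, so the algorithm takes exactly $N$ iterations.
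- **Efficiency.** Let $s_1$ see $\ell_1$ and $\ell_2$ with records $1+\delta$ and 1, and let $s_2$ see only $\ell_1$ with record 1. Both propose $\ell_1$. For small $\delta>0$, the random conflict resolution gives utility $\sqrt{2+\delta}$ or 2 with equal probability. As $\delta\to0$, the expected ratio tends to $(2+\sqrt2)/4\approx0.854$.

Theorem 2 gives ratio $1-\varepsilon$ on every instance of this form. Geometry can also shorten its messages. Suppose the coordinates and weights of the locations are common knowledge, and a position of $O(\log n)$ bits determines a satellite's range and records. Each satellite then posts only its position at the start. The bit count in Section 3.3 applies unchanged. With exhaustive local search, ratio $1-\varepsilon$ is therefore reached with $\mathrm{poly}(\tau)$ rounds and $n\,\mathrm{poly}(\tau)$ bits per satellite.

These bounds are asymptotic. With the constants used here, the algorithm would take more rounds than the greedy algorithm on a constellation of a few dozen satellites.

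## 5. CONCLUSION

Satellites that communicate only when they share a target can match a central coordinator up to a factor $1-\varepsilon$, in expectation and in polylogarithmically many rounds. This holds for all nondecreasing subadditive utilities when messages may be long. For submodular utilities with short records, the best ratio available from polynomially many utility evaluations is approached with a nearly linear number of bits per satellite. When ranges are private, a polylogarithmic-round algorithm cannot use substantially fewer bits, and the subadditivity assumption cannot simply be dropped.

Three questions remain open: i) where between $\Omega(\tau)$ and $O(\tau^2\log^3\tau)$ the round complexity lies; ii) whether a deterministic algorithm can achieve similar bounds; iii) whether the assignment can be maintained, without restarting, as ranges change along the orbits.
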